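# A Sharp Tractability Threshold for Tabular Forward-KL Fine-Tuning of Discrete Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a discrete flow sampler can be optimally fine-tuned under a forward KL penalty on reference trajectories, the Euler form of the generalized KL regularizer of DoMinO (Su et al., 2026). We take freely chosen (tabular) transition probabilities, a terminal reward in $[0,1]$, and a penalty weight $\lambda$. The problem has a worst-case computational threshold at $\lambda=1$.

For $\lambda\ge1$, an exact reward-weighted replay iteration has error at most $\min\{1/k,\lambda^{1-k}\}$ after $k$ rounds. This bound holds for every sequence length, vocabulary, horizon, source and reference. If the reference gives positive probability to all allowed moves, every stationary point is globally optimal. For each fixed $\lambda<1$, approximating the optimum to a small constant is NP-hard, already for two steps and an explicitly listed source.

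Below the threshold, the same iteration solves a convex relaxation. For samplers that edit one of $d$ tokens per step and take between $2d+1$ and $2^{d/2}$ steps, a covering code rounds this relaxation with loss $O(\log d/d)$, given a sequence of reward one. This order is sharp for binary sequences. In this regime, an isolated reward maximizer whose margin exceeds $\lambda$ receives a constant share of the optimal sampler's output for large $d$, however small its reference probability.

## 1 Introduction

We give a global optimization theory for tabular reward fine-tuning of Discrete Flow Matching (DFM) under an off-policy forward KL penalty. On the algorithmic side, we solve the problem in a dimension-free number of exact updates whenever the penalty weight is at least the range of the reward. On the complexity side, we show that no smaller weight suffices in the worst case unless $\mathrm P=\mathrm{NP}$.

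DFM generates a sequence by running a Markov chain from a source distribution (Campbell et al., 2024; Gat et al., 2024). Following Black et al. (2023), DoMinO (Su et al., 2026) treats the Euler sampler as an inner Markov Decision Process (MDP) and trains it by policy gradient. It guards against collapse with a generalized KL regularizer, defined at states drawn from the *reference* sampler. Su et al. bound the terminal total variation distance by this regularizer. They leave open whether the regularized objective can be optimized and what its optimum generates.

Three obstacles separate these questions from standard control theory. First, the penalty for changing a transition does not scale with how often the fine-tuned sampler uses it, so the usual Bellman recursion is unavailable. Second, the objective is concave in the path law, but Markov path laws do not form a convex set. Third, the output of a flow generally depends on its initial noise. The best unrestricted path law then remembers that noise, which a Markov sampler cannot do.

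Our starting point is to let the sampler remove probability mass and collect the top reward on it. This relaxation is convex in logarithmic coordinates. Removal never pays when the penalty weight is at least the reward range, so the relaxation is then exact. With a smaller weight, a real sampler has to carry the removed mass along shared routes. Choosing these routes optimally is hard, but long sequences admit nearly free ones.

**Contributions.** All results concern tabular Euler policies and rewards in $[0,1]$.

- **Global optimization for $\lambda\ge1$.** Exact reward-weighted replay converges at rate $\min\{1/k,\lambda^{1-k}\}$, with no coverage or mixing assumption (Theorem 5.2). For references that are positive on allowed moves, an exact gap identity rules out spurious stationary points (Theorem 5.1).
- **Hardness for every $\lambda<1$.** A constant additive approximation is NP-hard for two-step samplers with polynomially many reachable states (Theorem 5.3). With a uniform source and $2d+1$ steps, exact policy gradient flow from the reference can miss the optimum by a constant (Theorem 5.5).
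- **Rounding and collapse.** For single-edit samplers with $2d+1\le N\le 2^{d/2}$ steps and maximum reward one, the relaxation gap is $O(\log d/d)$, which is sharp on the binary cube (Theorems 5.4 and 5.5). If high rewards are rare under the reference, every near-optimal sampler approximately outputs an explicit reweighting of the reference and places the remaining mass on near-maximizers (Corollary 5.6).

## 2 Related Works

**KL-Regularized Fine-Tuning.** The reverse KL penalty gives a linearly solvable control problem at every weight (Todorov, 2006). It underlies adjoint matching, where dependence on the initial noise biases the output (Domingo-Enrich et al., 2024), and its discrete version (So et al., 2026).

Forward KL penalties arise when a likelihood loss is added to a reward (Ouyang et al., 2022). The one-step optimizer is proportional to $p(x)/(\Lambda-r(x))$ and may put extra mass on a maximizer outside the support of $p$ (Honda and Takemura, 2010; GX-Chen et al., 2025). Zhao et al. (2026) give statistical rates for contextual bandits. Ye et al. (2025) use a forward path penalty for diffusion models and, for a transformed reward, identify the optimum as a terminal reweighting. A sampler with a fixed source can implement such a reweighting of paths only if it preserves the source law. We make no such assumption. To our knowledge, neither the threshold nor the rounding theorem was known.

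**Policy Optimization.** Our iteration is a regularized form of reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007). Štrupl et al. (2021) prove global convergence of the unregularized method. Our telescoping argument follows the three-point method of Csiszár and Tusnády (1984) and Lu et al. (2018). We combine it with the discrete form of Markovian projection (Gyöngy, 1986).

Agarwal et al. (2021) use a small log-barrier penalty to approach the unregularized optimum, with bounds involving the number of states and a distribution mismatch coefficient. Geometric programming relaxations for parametric MDPs appear in Cubuktepe et al. (2017). Coupling transition probabilities across states is a known source of hardness in robust MDPs (Wiesemann et al., 2013). We locate the exact weight at which one specific penalty becomes hard.

## 3 Preliminaries

**Euler Samplers.** Let $S=\mathcal V^d$, where $2\le|\mathcal V|<\infty$. A sampler draws $X_0\sim p_0$ and takes $N$ steps of size $\Delta t$. A velocity $u$ gives the transition kernel
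$$\pi_t(y|x)=\delta(y,x)+u_{t\Delta t}(y,x)\,\Delta t,\qquad t=0,\dots,N-1 .$$
This kernel is the policy of the inner MDP.

We fix nonempty sets $A_t(x)\subseteq S$ of allowed successors. A *policy* is any family of distributions $\pi_t(\cdot|x)$ on $A_t(x)$, and $Q^\pi$ is its path law. Thus we impose no bound on the rates beyond validity of the kernel. A sampler is *single-edit* if $A_t(x)$ consists of $x$ and all sequences that differ from it in one token.

The reference is an arbitrary policy $\pi^{\rm ref}$, with path law $P$ and marginals $p_t$. We call it *positive* if it gives positive probability to every allowed move.

**Measures on Paths.** All path measures live on the finite set of allowed paths that start in the support of $p_0$. Write $\langle B,f\rangle=\sum_\omega B(\omega)f(\omega)$ and $|B|=\langle B,1\rangle$. Terms of weight zero are zero. For nonnegative measures, put
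$$\mathrm{KL}(B\|B')=\langle B,\log(B/B')\rangle,\qquad D(B\|B')=\mathrm{KL}(B\|B')-|B|+|B'| .$$
The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
$$D(B\|B')\ge\|\sqrt B-\sqrt{B'}\|_2^2,\qquad 0\le D(fB\|fB')\le D(B\|B')\quad\text{for }0\le f\le1. \tag{3.1}$$

## 4 Reward-Weighted Replay

Section 4.1 states the objective, Section 4.2 relaxes it, and Section 4.3 gives the algorithm.

### 4.1 Problem Statement

Let $r:S\to[0,1]$ and $\lambda>0$. On paths, $r$ stands for $r(X_N)$. We study
$$F(Q)=\mathbb E_Q[r(X_N)]-\lambda\,\mathrm{KL}(P\|Q),\qquad F^\star=\max_\pi F(Q^\pi). \tag{4.1}$$
For a general nonconstant reward, rescaling replaces $\lambda$ by $\lambda/(\max r-\min r)$.

By the chain rule,
$$\mathrm{KL}(P\|Q^\pi)=\sum_{t}\mathbb E_{x\sim p_t}\mathrm{KL}\big(\pi^{\rm ref}_t(\cdot|x)\,\|\,\pi_t(\cdot|x)\big).$$
Each inner divergence equals $\Delta t$ times the generalized KL divergence between the off-diagonal rates, plus a diagonal term that is $O(\Delta t^2)$ for bounded rates. So (4.1) is the Euler form of the DoMinO objective with the generalized KL regularizer. All our statements concern (4.1) exactly.

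### 4.2 Relax the Inner MDP by Removing Mass

A *relaxed sampler* is a measure $B=s(X_0)\,Q^\pi$, where $\pi$ is a policy and $s:S\to[0,1]$. Let $\mathcal B$ be the set of these measures. The removed mass receives reward one:
$$F(B)=\langle B,r\rangle+1-|B|-\lambda\,\mathrm{KL}(P\|B),\qquad F^{\rm rel}=\max_{B\in\mathcal B}F(B). \tag{4.2}$$
Both maxima exist by compactness and upper semicontinuity, and $F^\star\le F^{\rm rel}$.

Removing mass at later steps gives nothing more. Suppose the rows of $\pi$ sum to at most one, and let $g_t(x)$ be the probability of surviving from $(t,x)$. The surviving measure lies in $\mathcal B$, with $s=g_0$ and kernels $\pi_t(y|x)g_{t+1}(y)/g_t(x)$ wherever $g_t(x)>0$.

In the variables $\log\pi_t(y|x)$, these row constraints are convex. The objective $1-\langle B,1-r\rangle-\lambda\mathrm{KL}(P\|B)$ is concave in the same variables. In this sense (4.2) is a convex relaxation.

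### 4.3 The Replay Iteration

Given $B\in\mathcal B$, define the weighted likelihood loss
$$G_B(B')=|B'|-\langle\lambda P+rB,\ \log B'\rangle . \tag{4.3}$$
It uses reference trajectories with weight $\lambda$ and current trajectories with weight $s(X_0)r(X_N)$.

> **Algorithm 1 (Reward-Weighted Replay).** Set $B_0=0$. Given $B_k=s(X_0)Q^\pi$:
>
> 1. Compute $b_t(x)=B_k(X_t=x)$ and $v_t(x)=\mathbb E_\pi[r(X_N)\mid X_t=x]$.
> 2. Set $s^+(x)=\min\{1,\ \lambda+s(x)v_0(x)\}$ and
> $$\pi_t^+(y|x)=\frac{\lambda p_t(x)\pi_t^{\rm ref}(y|x)+b_t(x)\pi_t(y|x)v_{t+1}(y)}{\lambda p_t(x)+b_t(x)v_t(x)} .$$
> Use the reference row where the denominator vanishes.
> 3. Set $B_{k+1}=B_k^+:=s^+(X_0)Q^{\pi^+}$.

Lemma A.2 shows that $B^+$ minimizes $G_B$ over $\mathcal B$. The first iterate is $B_1=\min\{1,\lambda\}P$. Each round takes a number of arithmetic operations linear in the number of reachable transitions.

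## 5 Theoretical Analysis

We first prove global optimality for $\lambda\ge1$, then hardness for $\lambda<1$. Finally we describe long sequences below the threshold.

### 5.1 Global Optimality Above the Threshold

In the *softmax parameterization*, each triple $(t,x,y)$ with $y\in A_t(x)$ has its own logit.

**Theorem 5.1 (No Spurious Stationary Points).** Assume the reference is positive. Let $\pi$ be a stationary point of $F$ in the softmax parameterization, with path law $Q$ and value function $v_0$. Let $Q'$ be the path law of any policy with $F(Q')>-\infty$, and put $\ell=\log(Q'/Q)$. Then
$$F(Q)-F(Q')=\mathbb E_Q\Big[\big(\lambda+v_0(X_0)-r(X_N)\big)\big(e^{\ell}-1-\ell\big)\Big]. \tag{5.1}$$
If $\lambda\ge1$, the optimal path law is unique and every stationary point induces it. Exact gradient flow then converges to this law from every initialization.

*Proof.* See Appendix A.1. ∎

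For any $\lambda$, identity (5.1) also gives a certificate: a stationary policy is optimal if its trajectory advantage $r(X_N)-v_0(X_0)$ never exceeds $\lambda$.

**Theorem 5.2 (Dimension-Free Convergence).** Take any source, allowed moves, horizon and reference.

(a) For every $\lambda>0$ and $k\ge1$, Algorithm 1 satisfies $F^{\rm rel}-F(B_k)\le1/k$.

(b) If $\lambda\ge1$, then $F^{\rm rel}=F^\star$, and each $B_k$ with $k\ge1$ is the path law of a policy. For every optimal path law $Q^\star$,
$$F^\star-F(B_k)\le\min\{1/k,\ \lambda^{1-k}\},\qquad \mathrm{KL}(B_k\|Q^\star)\le\lambda^{-k}.$$

(c) Suppose instead that $B_0=0$ and that each $B_{k+1}\in\mathcal B$ minimizes $G_{B_k}$ over $\mathcal B$ up to an additive error $\varepsilon$. Let $B^\circ\in\mathcal B$ and $L\ge0$ satisfy $B_k\le e^LB^\circ$ for $k\le K$. Then
$$\frac1K\sum_{k=1}^K\big(F(B^\circ)-F(B_k)\big)\le\frac1K+\varepsilon+2(1+L)\sqrt\varepsilon .$$

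*Proof.* See Appendix A.2. ∎

Part (c) applies to any fitted model that attains the stated excess loss. If the function $s$ and all allowed transition probabilities of $B^\circ$ are at least $\gamma$, one can take $L=(N+1)\log(1/\gamma)$.

### 5.2 Hardness Below the Threshold

Our examples use a simple reference on $\{0,1\}^d$. At each step, the *lazy reference* flips a uniformly chosen bit with probability $d^{-4}$ and otherwise stays. It is a positive single-edit policy.

**Theorem 5.3 (NP-Hardness).** For every fixed $\lambda\in(0,1)$ there is $\varepsilon_\lambda>0$ such that approximating $F^\star$ within $\varepsilon_\lambda$ is NP-hard. This holds for single-edit samplers on $\{0,1\}^d$ with $N=2$, the lazy reference, the reward $r(x)=\mathbf 1\{x=0\}$, and a source listed explicitly on sequences with at most two ones.

*Proof.* See Appendix A.3. ∎

These instances have $O(d^4)$ reachable states. For $\lambda\ge1$, Theorem 5.2 solves them to accuracy $\varepsilon$ with $\mathrm{poly}(d)/\varepsilon$ arithmetic operations. The constant one is therefore the exact threshold.

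### 5.3 Routing and Collapse for Long Sequences

With enough steps, a single-edit sampler can imitate the removal of mass. One edit moves the mass into a Hamming code, later edits gather it at a random sequence, and the last edits deliver it to a maximizer. The reference rarely meets this route.

**Theorem 5.4 (Rounding the Relaxation).** There is an absolute constant $C$ with the following property. Consider single-edit samplers with $2d+1\le N\le2^{d/2}$, any source, and any reference. Suppose $\lambda\le1$ and $r(x^\star)=1$. For every $B\in\mathcal B$ there is a policy $\pi'$ with
$$F(Q^{\pi'})\ge F(B)-C\,\frac{\log d}{d}.$$
In particular, $0\le F^{\rm rel}-F^\star\le C\log d/d$. An explicit random modification of $B$, which uses only $x^\star$, attains the first bound in expectation.

*Proof.* See Appendix A.4. ∎

Thus $k$ rounds of Algorithm 1, followed by rounding, have expected error at most $1/k+C\log d/d$. The next theorem shows that the rounding loss has the right order and that policy gradient can do much worse.

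**Theorem 5.5 (Sharpness and Failure of Policy Gradient).** Fix $\lambda\in(0,1)$ and put $F_\infty=1-\lambda+\lambda\log\lambda>0$. Consider single-edit samplers on $\{0,1\}^d$ with the uniform source, the lazy reference, $N=2d+1$, and $r(x)=\mathbf 1\{x=0\}$. As $d\to\infty$:

(a) $F^{\rm rel}-F^\star=\Theta_\lambda(\log d/d)$ and $F^\star\to F_\infty$.

(b) Exact softmax gradient flow started at the reference has $F\le O_\lambda(d^{-1/2})$ at all times. It has limit points, and they are stationary points with gap $F_\infty-o(1)$.

*Proof.* See Appendix A.5. ∎

**Corollary 5.6 (Collapse onto Maximizers).** Assume the hypotheses of Theorem 5.4. Let $p=p_N$, $U=\{x:r(x)>1-\lambda\}$ and $\rho=p(U)$. Let $q$ be the output law of any policy with $F\ge F^\star-\varepsilon$, and put
$$\delta=\varepsilon+C\,\frac{\log d}{d}+\lambda\rho\log\frac e\rho .$$
Then
$$\sum_{x\notin U}\Big|q(x)-\frac{\lambda p(x)}{1-r(x)}\Big|\le2\sqrt{\delta/\lambda},\qquad\sum_{x\in U}q(x)\big(1-r(x)\big)\le\delta .$$
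In particular, if $r(x)\le1-\Delta$ for all $x\ne x^\star$ and $\Delta>\lambda$, then
$$q(x^\star)\ge1-\lambda/\Delta-2\sqrt{\delta/\lambda}.$$

*Proof.* See Appendix A.6. ∎

The last bound holds even if $p(x^\star)=0$. By comparison, the reverse KL optimum reweights paths by $e^{r/\lambda}$ given $X_0$, so it satisfies $q(x^\star)\le e^{1/\lambda}p(x^\star)$. Concentration on a maximizer is known for one-step forward KL problems. The corollary shows that it survives the Markov constraint, single edits, a fixed random source, and a penalty on the whole path.

## 6 Discussion and Conclusion

For tabular policies, the ratio of penalty weight to reward range decides the worst-case complexity of forward-KL fine-tuning. At ratio one or more, weighted likelihood fitting reaches the optimum at a rate that does not depend on the size of the problem. At every smaller ratio the problem is NP-hard. For long single-edit samplers it nevertheless stays within $O(\log d/d)$ of a convex program, and its optimum can exploit a single overrated sequence.

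The results have the following limits.

- The dimension-free bounds count rounds. One exact round can take time exponential in $d$, and Theorem 5.2(c) assumes an accurate fit.
- We do not treat product-form parallel updates or the rate caps imposed by a posterior parameterization with a fixed schedule. Our routes use rates of order $1/\Delta t$.
- We do not treat DoMinO's cross-entropy regularizer, or penalties evaluated on the fine-tuned sampler's own states.
- The hardness proof uses two steps and a sparse source. We have not determined the complexity of finding the exact optimum with a uniform source and a long horizon.

## Impact Statement

This work is theoretical and reports no experiments. Corollary 5.6 describes a form of reward exploitation that may matter when learned rewards guide biological sequence design.

## Appendix A Proofs of Main Text

### A.1 Proof of Theorem 5.1

We begin with the projection fact used in both positive results.

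**Lemma A.1 (Markovian Projection).** Let $W$ be a path measure with initial marginal $w\,p_0$. Let $\pi$ be any policy with
$$W(X_t=x,X_{t+1}=y)=W(X_t=x)\,\pi_t(y|x)\quad\text{for all }t,x,y.$$
Then $W$ and $w(X_0)Q^\pi$ have the same marginals for every pair $(X_t,X_{t+1})$. They therefore give the same integral to $\log B'$ for every $B'\in\mathcal B$.

*Proof.* The marginals at time zero agree. If they agree at time $t$, the hypothesis makes the pair marginals agree, and hence also the marginals at time $t+1$. Finally, $\log B'$ is a sum of $[-\infty,0]$-valued functions of consecutive pairs. ∎

*Proof of Theorem 5.1.* Put $W=\lambda P+rQ$. Its initial marginal is $(\lambda+v_0)p_0$. The derivative of $F$ in the logit $(t,x,y)$ is
$$W(X_t=x,X_{t+1}=y)-W(X_t=x)\pi_t(y|x).$$
Stationarity is therefore the hypothesis of Lemma A.1.

The reference is positive and $F(Q')>-\infty$, so $Q$ and $Q'$ are positive on all paths. The lemma gives
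$$\lambda\langle P,\ell\rangle=\mathbb E_Q[(\lambda+v_0-r)\ell].$$
Consequently,
$$F(Q)-F(Q')=\mathbb E_Q\big[r(1-e^\ell)-(\lambda+v_0-r)\ell\big].$$
The two laws have the same source, so $\mathbb E_Q[(\lambda+v_0(X_0))(e^\ell-1)]=0$. Adding this term proves (5.1).

Now let $\lambda\ge1$. The weight $\lambda+v_0(X_0)-r(X_N)$ is strictly positive on every path. This is clear if $r(X_N)<1$. If $r(X_N)=1$, the path itself shows that $v_0(X_0)>0$. So (5.1) is strictly positive unless $Q'=Q$.

It remains to treat gradient flow, which will also show that a stationary point exists. For any $\lambda>0$, the value $F$ is nondecreasing along the flow, so $\mathrm{KL}(P\|Q)$ stays bounded. Since the reference is positive, all allowed transition probabilities at reachable states stay bounded away from zero. The flow preserves the sum of the logits in each row and does not change unreachable rows. Hence the logits stay bounded.

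A bounded trajectory of a smooth gradient flow has limit points, and all of them are stationary. For $\lambda\ge1$ they all induce the unique optimal law. ∎

### A.2 Proof of Theorem 5.2

**Lemma A.2 (Curvature of the Loss).** For $B,B'\in\mathcal B$,
$$G_B(B')-G_B(B^+)\ge D(B^+\|B').$$
If $\lambda\ge1$ and $B'$ is the path law of a policy, the right side can be multiplied by $\lambda$.

*Proof.* Write $B=sQ^\pi$, $B'=s'Q'$ and $B^+=s^+Q^+$. A subscript $x$ denotes conditioning on $X_0=x$.

The measure $W=\lambda P+rB$ has initial density $w=\lambda+sv_0>0$. It satisfies the hypothesis of Lemma A.1 with the policy $\pi^+$. Hence $G_B(B^+)$ is finite, and
$$G_B(B')-G_B(B^+)=\mathbb E_{x\sim p_0}\Big[s'-s^++w\log\frac{s^+}{s'}+w\,\mathrm{KL}(Q_x^+\|Q'_x)\Big].$$
The divergence $D(B^+\|B')$ is the same expression with $s^+$ in place of $w$. We have $w\ge s^+$. Where $w>s^+$, we also have $s^+=1\ge s'$, so both terms multiplied by $w$ are nonnegative. This proves the first claim.

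For the second claim, $s^+=s'=1$ on the support of $p_0$, and $w\ge\lambda$. ∎

**Lemma A.3 (Three-Point Inequality).** Let $B,B',B^\circ\in\mathcal B$. Suppose $G_B(B^\circ)<\infty$ and $G_B(B')\le G_B(B^+)+\varepsilon$. Then
$$F(B^\circ)-F(B')\le\varepsilon+D(B\|B^\circ)-D(B^+\|B^\circ). \tag{A.1}$$
If $\lambda\ge1$ and $B^\circ$ is the path law of a policy, the last divergence can be multiplied by $\lambda$. Moreover, $F(B^+)\ge F(B)$.

*Proof.* Expanding (4.2) and (4.3) shows that, whenever $G_B(\widetilde B)$ is finite,
$$F(\widetilde B)=K_B-G_B(\widetilde B)+D(rB\|r\widetilde B), \tag{A.2}$$
where $K_B$ does not depend on $\widetilde B$. Apply this to $B^\circ$ and $B'$, and use (3.1):
$$F(B^\circ)-F(B')\le\varepsilon-\big[G_B(B^\circ)-G_B(B^+)\big]+D(B\|B^\circ).$$
Lemma A.2 gives both versions of (A.1).

Monotonicity is trivial if $F(B)=-\infty$. Otherwise, (A.2) gives
$$F(B^+)-F(B)=G_B(B)-G_B(B^+)+D(rB\|rB^+)\ge0.\qquad∎$$

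*Proof of Theorem 5.2.* **(a)** Because $P$ is Markov, a path has positive $P$-probability exactly when each of its consecutive pairs does. By induction, every $B_k$ with $k\ge1$ has the same support as $P$.

Let $B^\circ$ maximize (4.2). Its value is finite, so its support contains that of $P$. Thus $G_{B_k}(B^\circ)$ and $D_k:=D(B_k\|B^\circ)$ are finite, and $D_0=|B^\circ|\le1$. Lemma A.3 gives
$$F^{\rm rel}-F(B_{k+1})\le D_k-D_{k+1}.$$
Sum over $k$ and use monotonicity.

**(b)** If $\lambda\ge1$, then $s^+\equiv1$ in every round. Part (a) therefore implies $F^\star=F^{\rm rel}$. With $B^\circ=Q^\star$, the stronger form of (A.1) reads
$$0\le F^\star-F(B_{k+1})\le D_k-\lambda D_{k+1}.$$
Since $D_0=1$, we obtain $D_k\le\lambda^{-k}$ and $F^\star-F(B_{k+1})\le\lambda^{-k}$. For $k\ge1$, we have $D_k=\mathrm{KL}(B_k\|Q^\star)$.

**(c)** Finiteness of $G_0(B_1)$ gives $P\ll B_1\ll B^\circ$. Thus $G_{B_k}(B^\circ)$ is finite for $k<K$, and Lemma A.2 gives $B_k^+\ll B^\circ$. Lemma A.2 and (3.1) also give
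$$\big\|\sqrt{B_k^+}-\sqrt{B_{k+1}}\big\|_2\le\sqrt\varepsilon .$$

Let $g(a)=2a^2\log a-a^2+1$, so that $g'(a)=4a\log a\ge-2$. For $0\le a\le e^{L/2}$ and $b\ge0$, integration of $g'$ yields
$$g(a)-g(b)\le(2+2La)\,|a-b|.$$
Take $a=\sqrt{B_{k+1}/B^\circ}$ and $b=\sqrt{B_k^+/B^\circ}$, and integrate against $B^\circ$. By Cauchy–Schwarz,
$$D(B_{k+1}\|B^\circ)-D(B_k^+\|B^\circ)\le2(1+L)\sqrt\varepsilon .$$
Insert this into (A.1) and sum over $k=0,\dots,K-1$. ∎

### A.3 Proof of Theorem 5.3

We first compare the lazy reference with the reference that never moves. For a policy $\pi$, let $\sigma(x)=\prod_t\pi_t(x|x)$. Under the motionless reference, the objective is
$$F_0(\pi)=\mathbb E_{Q^\pi}[r]+\lambda\,\mathbb E_{p_0}[\log\sigma].$$
Let $F_0^\star$ be its maximum. It is nonnegative, as the motionless policy shows.

**Lemma A.4 (Perturbation).** Let $\lambda\le1$ and $d\ge2$, and let $F$ use the lazy reference. There is $e_{d,N}=O(N^2d^{-4}\log d)$ such that
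$$F(Q^\pi)\le\max\{F_0(\pi),0\}+e_{d,N}\ \text{ for all }\pi,\qquad|F^\star-F_0^\star|\le e_{d,N}.$$

*Proof.* Put $\eta=d^{-4}$. One reference step has entropy $\mathsf h\le\eta\log(ed/\eta)$, and
$$\mathrm{KL}(P\|Q^\pi)=\mathbb E_P\Big[-\sum_t\log\pi_t(X_{t+1}|X_t)\Big]-N\mathsf h .$$
The reference path is constant with probability $\theta=(1-\eta)^N\ge1-N\eta$, independently of $X_0$. Keeping only constant paths in the expectation gives
$$F(Q^\pi)\le\theta F_0(\pi)+N\eta+N\mathsf h.$$
This proves the upper bounds.

For the lower bound, mix each row of a maximizer of $F_0$ with the uniform law on the $d+1$ allowed moves, using weight $\eta$. The reward falls by at most $N\eta$. On constant paths, the negative log-likelihood rises by at most $2N\eta$. The other paths have total reference probability at most $N\eta$, and their negative log-likelihood is at most $N\log((d+1)/\eta)$. ∎

We use the following theorem of Petrank (1994). There is $\gamma>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.

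*Proof of Theorem 5.3.* **The instance.** Extend each edge of the graph to a triple by adding a fresh vertex. Let $[d]$ be the resulting vertex set. Call a triple *rainbow* if it receives three different colors. In the first case, some coloring makes every triple rainbow. In the second, every coloring fails on at least a $\gamma$ fraction of the triples.

Let $\kappa>0$ be a rational constant chosen below, and let $\mathbf e_a$ be the $a$th unit vector. The source first picks a uniform triple. With probability $\kappa/(1+\kappa)$, it outputs $\mathbf e_a$ for a uniform element $a$ of the triple. Otherwise, it outputs $\mathbf e_a+\mathbf e_b$ for a uniform pair in the triple.

**Reduction to one variable per vertex.** Put $z_a=\pi_1(0|\mathbf e_a)$, and define
$$\psi(z)=z+\lambda\log(1-z),\qquad\varphi(z)=\max_{0\le\alpha<1}\{\alpha z+\lambda\log(1-\alpha)\}.$$
The function $\psi$ is strictly concave, with its maximum at $1-\lambda$. The function $\varphi$ vanishes on $[0,\lambda]$ and has derivative $1-\lambda/z>0$ on $(\lambda,1]$.

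A trajectory from $\mathbf e_a+\mathbf e_b$ reaches $0$ in two steps only through $\mathbf e_a$ or $\mathbf e_b$. Suppose it moves at the first step with probability $\alpha$. Its expected reward is then at most $\alpha\max\{z_a,z_b\}$, and $\sigma\le1-\alpha$. Its contribution to $F_0$ is therefore at most $\varphi(\max\{z_a,z_b\})$.

A trajectory from $\mathbf e_a$ has expected reward at most $1-\sigma(\mathbf e_a)$, and $\sigma(\mathbf e_a)\le1-z_a$. Its contribution is at most $\psi(\max\{z_a,1-\lambda\})$.

Raising $z_a$ to $1-\lambda$ lowers neither bound, and $z_a=1$ has value $-\infty$. So we may restrict to $z_a\in I=[1-\lambda,1)$.

For such $z$, one policy attains all the bounds. At the first step, $\mathbf e_a$ stays, while $\mathbf e_a+\mathbf e_b$ moves to its better neighbor with the optimal probability $\alpha$. At the second step, $\mathbf e_a$ moves to $0$ with probability $z_a$. No other moves occur.

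Write $f_j=j\varphi+\kappa\psi$ for $j=0,1,2$. Within a triple, sort the values as $z_{(0)}\le z_{(1)}\le z_{(2)}$. The value $z_{(j)}$ serves as the maximum of $j$ pairs. Hence
$$3(1+\kappa)F_0^\star=\max_{z\in I^d}\ \mathbb E_{\rm triple}\big[f_0(z_{(0)})+f_1(z_{(1)})+f_2(z_{(2)})\big]. \tag{A.3}$$

**Three separated optimal levels.** Let $Z_j$ be the set of maximizers of $f_j$ on $I$. It is nonempty and compact, since $f_j\to-\infty$ at $1$. Also $Z_0=\{1-\lambda\}$.

Put $z_*=\max\{\lambda,1-\lambda\}$ and fix $\bar z\in(z_*,1)$. Choose $\kappa$ so small that
$$\varphi(\bar z)-\varphi(z_*)>\kappa\big(\psi(1-\lambda)-\psi(\bar z)\big).$$
For $j=1,2$, the value $f_j(\bar z)$ then exceeds every value of $f_j$ on $[1-\lambda,z_*]$. Thus $Z_1,Z_2\subset(z_*,1)$.

Let $z\in Z_1$ and $z'\in Z_2$. Adding their optimality inequalities gives $\varphi(z')\ge\varphi(z)$, so $z'\ge z$. Equality would give $f_1'(z)=f_2'(z)=0$ and hence $\varphi'(z)=0$, which is false. Therefore $Z_0<Z_1<Z_2$ strictly.

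Split $I$ into consecutive intervals $I_0,I_1,I_2$ at points strictly between these sets. By compactness, there is $\beta>0$, depending only on $\lambda$, such that $f_j\le\max f_j-\beta$ outside $I_j$.

**The gap.** Put $\Gamma=\sum_j\max f_j$. If some coloring makes all triples rainbow, assign a fixed point of $Z_j$ to each vertex of color $j$. Then (A.3) equals $\Gamma$.

Conversely, any $z$ defines a coloring through the intervals $I_j$. A triple that is not rainbow has $z_{(j)}\notin I_j$ for some $j$, so it contributes at most $\Gamma-\beta$. In the second case, (A.3) is therefore at most $\Gamma-\beta\gamma$.

The two values of $F_0^\star$ differ by at least $\beta\gamma/(3(1+\kappa))$. By Lemma A.4, half of this gap survives for $F^\star$ once $d$ exceeds a constant. Smaller graphs can be decided by enumeration. ∎

### A.4 Proof of Theorem 5.4

Let $\zeta(h)=h\log(e/h)$ on $[0,1]$ and $\zeta(h)=1$ for $h\ge1$. This function is nondecreasing and concave, with $\zeta(0)=0$. It is therefore subadditive.

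**Lemma A.5 (A Thin Random Route).** Let $2d+1\le N\le2^{d/2}$ and $x^\star\in S$. There are random sets $H_0=S,H_1,\dots,H_N=\{x^\star\}$, random maps $f_t:H_t\to H_{t+1}$ that edit at most one token, and deterministic numbers $h_t\in(0,1]$ such that
$$\max_y\Pr(y\in H_t)\le h_t\quad(1\le t<N),\qquad\sum_{t=1}^{N-1}\zeta(h_t)\le C\,\frac{\log d}{d}.$$

*Proof.* **Entering a code.** Let $m=\lfloor\log_2(d+1)\rfloor$, so that $2^{-m}\le2/d$. Let $a_i\in\mathbb F_2^m$ be the binary expansion of $i$ for $i<2^m$, and put $a_i=0$ for the remaining $i\le d$. Fix a nonconstant map $\chi:\mathcal V\to\mathbb F_2$. Define the checksum of Hamming (1950),
$$\mathrm{syn}(x)=\sum_{i=1}^d\chi(x_i)\,a_i .$$
Draw $\xi\in\mathbb F_2^m$ and $z\in S$ independently and uniformly. For $0\le k\le d$, put
$$H_{1+k}=\big\{y:\ y_i=z_i\text{ for }i\le k,\ \ \mathrm{syn}(y)-\xi\in\mathrm{span}(a_1,\dots,a_k)\big\}.$$
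If $\mathrm{syn}(x)=\xi$, let $f_0(x)=x$. Otherwise $\mathrm{syn}(x)-\xi=a_i$ for some $i$. Then $f_0$ replaces $x_i$ by a token with the other value of $\chi$. In both cases $f_0(x)\in H_1$.

**Gathering.** For $0\le k<d$, let $f_{1+k}$ overwrite token $k+1$ by $z_{k+1}$. It maps $H_{1+k}$ into $H_{2+k}$, and $H_{d+1}=\{z\}$. The span of $a_1,\dots,a_k$ has at most $2k+1$ elements. Hence
$$\Pr(y\in H_{1+k})\le\frac{(4k+2)2^{-k}}{d}. \tag{A.4}$$

**Delivery.** For $t\ge d+1$, let $H_t=\{Y_t\}$ and $f_t(Y_t)=Y_{t+1}$. The path $Y$ waits at $z$. It then corrects the tokens that differ from $x^\star$ in uniformly random order, arriving exactly at time $N$. This is possible because $N\ge2d+1$.

Fix $j\ge1$ with $N-j\ge d+1$. If $z$ is within distance $j$ of $x^\star$, then $Y_{N-j}=z$. Otherwise $Y_{N-j}$ differs from $x^\star$ on a uniformly random set of $j$ positions, and it agrees with $z$ there. For every $y$, it follows that
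$$\Pr(Y_{N-j}=y)\le2^{-d}+\mathbf 1\{j\le d\}\min\Big\{\tbinom dj^{-1},\,2^{-j}\Big\}. \tag{A.5}$$

**Summation.** Let $h_t$ be the bound (A.4) for $t\le d+1$ and the bound (A.5) afterwards, truncated at one. We bound $\sum_t\zeta(h_t)$ by subadditivity.

- The terms from (A.4) contribute $O(\log d/d)$.
- The terms $2^{-d}$ contribute at most $N\zeta(2^{-d})\le(d+1)2^{-d/2}$.
- The minima in (A.5) with $j=1,2$ contribute $O(\log d/d)$.
- Those with $3\le j\le d/2$ contribute at most $d\,\zeta\big(\binom d3^{-1}\big)=O(\log d/d^2)$.
- Those with $j>d/2$ contribute at most $d\,\zeta(2^{-d/2})$.

The total is $O(\log d/d)$. ∎

*Proof of Theorem 5.4.* Write $B=s(X_0)Q^\pi$ and assume $F(B)>-\infty$. Draw a route from Lemma A.5. Define
$$\pi_0'(\cdot|x)=s(x)\pi_0(\cdot|x)+(1-s(x))\,\delta_{f_0(x)} .$$
For $t\ge1$, define
$$\pi_t'(\cdot|x)=\begin{cases}h_t\,\pi_t(\cdot|x)+(1-h_t)\,\delta_{f_t(x)},&x\in H_t,\\ \pi_t(\cdot|x),&x\notin H_t.\end{cases}$$
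For each fixed route this is a single-edit Markov policy. Let $Q'$ be its path law.

Every path $\omega=(x_0,\dots,x_N)$ satisfies
$$Q'(\omega)\ge B(\omega)\prod_{1\le t<N:\ x_t\in H_t}h_t .$$
Therefore
$$\mathrm{KL}(P\|Q')\le\mathrm{KL}(P\|B)+\sum_{t=1}^{N-1}p_t(H_t)\log(1/h_t).$$

Next we bound the lost reward. A path with $x_t\notin H_t$ for all $t\ge1$ has $Q'(\omega)=B(\omega)$. Any other path ends at $x^\star$, unless it fails to follow $f_t$ from $H_t$ at some time $t\ge1$. This last event has probability at most $\sum_th_t$. Hence
$$\langle Q',1-r\rangle\le\langle B,1-r\rangle+\sum_{t=1}^{N-1}h_t .$$

Average over the route, using $\mathbb E\,p_t(H_t)\le h_t$ and $\lambda\le1$. This gives
$$\mathbb E\,F(Q')\ge F(B)-\sum_t\zeta(h_t)\ge F(B)-C\,\frac{\log d}{d}.$$
Some route does at least as well as the average. ∎

### A.5 Proof of Theorem 5.5

Here $e_{d,N}=O(\log d/d^2)$, so Lemma A.4 lets us prove the upper bounds for $F_0$. We use one observation twice: after reaching a state $y$, the chain stays there until time $N$ with conditional probability at least $\sigma(y)$.

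**(a)** The relaxed sampler $\lambda P$ gives $F^{\rm rel}\ge F_\infty$. By Theorem 5.4, it now suffices to show that every policy satisfies
$$F_0(\pi)\le F_\infty-c_\lambda\frac{\log d}{d}$$
for some $c_\lambda>0$ and all large $d$.

Start at a sequence $x$ with at least two ones, and write $y\sim x$ for its Hamming neighbors. The chain misses $0$ if it moves at most once. That event has probability at least $\sigma(x)+(1-\sigma(x))\min_{y\sim x}\sigma(y)$.

Put $\Psi(\sigma)=\sigma-\lambda-\lambda\log(\sigma/\lambda)\ge0$. Averaging over uniform $x$ gives
$$F_\infty-F_0(\pi)\ge\mathbb E_x\Big[\Psi(\sigma(x))+(1-\sigma(x))\min_{y\sim x}\sigma(y)\Big]-(d+1)2^{-d}.$$

Let $T=\{y:\sigma(y)\le d^{-1/2}\}$. If $T$ has density at least $1/(2d)$, the expectation is at least $\Psi(d^{-1/2})/(2d)$ for large $d$. This is $\Omega_\lambda(\log d/d)$.

Otherwise, at least half of all $x$ have no neighbor in $T$. By splitting at $\sigma(x)=(1+\lambda)/2$, each such $x$ contributes at least
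$$\min\Big\{\Psi\Big(\frac{1+\lambda}2\Big),\ \frac{1-\lambda}{2\sqrt d}\Big\}=\Omega_\lambda(d^{-1/2}).$$
Both cases give the required bound.

**(b)** Permuting the token positions permutes the logits. This action preserves $F$ and the initial logits $\log\pi^{\rm ref}$. Hence the gradient flow stays permutation invariant. By Appendix A.1, it has limit points and they are stationary. Along the flow $F\ge F(P)\ge0$. It remains to prove $F_0(\pi)\le O_\lambda(d^{-1/2})$ for invariant policies.

Let $\sigma_j$ be the common value of $\sigma$ on sequences with $j$ ones, and let $\nu_j=\binom dj2^{-d}$. We may assume every $\sigma_j>0$. Choose an integer $m=m(\lambda)$ with $(1-e^{-1/\lambda})^{m-1}\le\lambda$. Then
$$(1-\sigma)^m\le\lambda\log(1/\sigma)\qquad(0<\sigma\le1). \tag{A.6}$$
For $\sigma\le e^{-1/\lambda}$ this holds because the right side is at least one. For larger $\sigma$ it follows from $1-\sigma\le\log(1/\sigma)$.

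To reach $0$ from level $k\ge m$, the chain must visit and leave each of the levels $k,k-1,\dots,k-m+1$. Condition on the successive first visits and apply the AM–GM inequality. The probability of reaching $0$ is at most
$$\prod_{i=0}^{m-1}(1-\sigma_{k-i})\le\frac1m\sum_{i=0}^{m-1}(1-\sigma_{k-i})^m .$$

By unimodality, $\sum_j|\nu_{j+1}-\nu_j|\le2\max_j\nu_j=O(d^{-1/2})$. The levels below $m$ have total mass $O(m/\sqrt d)$. Shifting indices by fewer than $m$ places and using (A.6), we obtain
$$\mathbb E_{Q^\pi}[r]\le\sum_j\nu_j(1-\sigma_j)^m+O(m/\sqrt d)\le\lambda\sum_j\nu_j\log(1/\sigma_j)+O(m/\sqrt d).$$
Thus $F_0(\pi)\le O(m/\sqrt d)$. ∎

### A.6 Proof of Corollary 5.6

Put $c=1-r$. Let $g=1$ on $U$ and $g=\lambda/c$ off $U$, so that $0<g\le1$. Define $g_t(x)=\mathbb E_{\pi^{\rm ref}}[g(X_N)\mid X_t=x]$. The measure $B=g(X_N)P$ lies in $\mathcal B$, with $s=g_0$ and kernels $\pi_t^{\rm ref}(y|x)g_{t+1}(y)/g_t(x)$.

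Write $\bar q=\lambda p/c$ off $U$. Since $c<\lambda$ on $U$,
$$1-F(B)\le\sum_{x\notin U}\Big[c\,\bar q+\lambda p\log\frac p{\bar q}\Big]+\lambda\rho .$$

Let $Q$ be the path law of the given policy. Data processing, followed by the log-sum inequality on $U$, gives
$$1-F(Q)\ge\sum_{x\notin U}\Big[c\,q+\lambda p\log\frac pq\Big]+\sum_{x\in U}c\,q+\lambda\rho\log\rho .$$

Theorem 5.4 gives $F(B)-F(Q)\le\varepsilon+C\log d/d$. Subtract the two displays and use $\lambda p=c\bar q$ off $U$:
$$\sum_{x\notin U}c\Big[\bar q\log\frac{\bar q}q-\bar q+q\Big]+\sum_{x\in U}c\,q\le\delta .$$
Every term is nonnegative, which proves the second inequality of the corollary.

Off $U$ we have $c\ge\lambda$, so (3.1) gives $\sum_{x\notin U}(\sqrt q-\sqrt{\bar q})^2\le\delta/\lambda$. Both measures have mass at most one. Cauchy–Schwarz now gives the first inequality.

Under the margin assumption, $U=\{x^\star\}$ and $\sum_{x\notin U}\bar q(x)\le\lambda/\Delta$. This proves the last claim. ∎
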